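# Replacing independent stochastic vertex weights by deterministic ones in risk-averse cluster problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The risk-averse $k$-club problem was introduced as a stochastic counterpart of the maximum weight $k$-club problem. We ask how far apart the two problems are when the vertex weights are independent and finitely supported. Given a risk target, we seek deterministic weights under which every vertex set that beats the target weighs at least 1, and every other set weighs at most $\kappa$. The least $\kappa\ge1$ that always suffices is the *distortion* of the risk measure.

Entropic value-at-risk has distortion 1. For conditional value-at-risk, the distortion on $n$ vertices is $n/4$ for even $n\ge4$, the largest value possible for any monotone family of sets. In this case the risk-averse $k$-club problem is $\mathcal{NP}$-hard on graphs where the maximum weight problem is trivial. For the higher moment coherent risk measure of order $p>1$ and level $\alpha$, the distortion exceeds 1 but is bounded independently of the distributions and the number of vertices. With $L=\frac{p}{p-1}\ln\frac1{1-\alpha}$, it equals $(1+o(1))L/\ln L$ as $L\to\infty$, uniformly over $p>1$ and $\alpha\ge0.99$. The same order of growth holds whenever $\alpha$ is bounded away from zero.

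**Keywords:** $k$-club; independent vertex weights; coherent risk measures; critical threshold value; distributions with given marginals

## 1 Introduction

Many network models ask for a cohesive group of vertices of the greatest value. Cohesion is expressed by a structural requirement, such as being a clique or inducing a subgraph of diameter at most $k$ (a *$k$-club*). Value is usually a sum of vertex weights. This additivity allows each vertex to be appraised once, whatever group it eventually joins.

When vertices carry uncertain losses, their contributions interact through diversification. Rysz, Mirghorbani, Krokhmal and Pasiliao [18] defined the risk of a vertex set as the least risk of a portfolio supported on it, measured by a coherent risk measure [2]. Rysz, Mahdavi Pajouh, Krokhmal and Pasiliao [17] applied this definition to $k$-clubs and presented the result as a generalization of the maximum weight $k$-club problem. They derived its hardness from that of the deterministic problem. They also gave a branch-and-bound method which, for higher moment coherent risk (HMCR) measures [12], obtains its bounds from cone programs.

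The simplest setting for this model has independent losses, and it raises a natural question. *Can each vertex then be given a deterministic score, so that adding scores tells us whether a set meets a risk target? If not, by how much must the best scores fail?*

Independence is known to produce additive quantities in related problems. Means and variances add, which reduces mean–standard deviation objectives to families of deterministic problems [15]. Logarithmic moment generating functions add as well; they underlie Bernstein approximations [14] and Stutzer's performance index [20]. Latała [13] described the norms of sums of independent nonnegative or symmetric variables by an additive functional, up to a constant factor. Johnson, Schechtman and Zinn [10] found the order of the best constant in Rosenthal's inequality. These moment estimates do not settle the question, because a constant-factor error in a norm changes which sets meet the target.

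A suitable yardstick comes from voting theory. The *critical threshold value* of Gvozdeva, Hemaspaandra and Slinko [7] measures how far a monotone family of sets is from one defined by a single linear inequality. Hof et al. [8] proved a conjecture of Freixas and Kurz [6] that this value is at most $n/4$ on $n$ elements.

In this study, we examine its worst case over the families generated by independent, finitely supported losses, and call that worst case the distortion. Three behaviors occur.

- For entropic value-at-risk (EVaR), exact scores exist. This follows quickly from known facts and serves as a baseline.
- For conditional value-at-risk (CVaR), the HMCR measure of order 1, independent losses attain the bound $n/4$ for even $n\ge 4$. They can also reproduce, to any accuracy, the densest subgraph objective of an arbitrary second graph.
- For HMCR measures of order $p>1$, the distortion is finite but greater than 1. Our main result gives its order of growth when $\alpha$ is bounded away from zero, and its leading constant when $\alpha\ge0.99$.

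To our knowledge, these families have not been studied from this point of view.

Section 2 sets up the problem. Section 3 treats EVaR and CVaR and draws a consequence for computational complexity. Section 4 is devoted to HMCR measures of order $p>1$.

## 2 Risk-averse clusters with independent vertex weights

Let $G=(V,E)$ be a graph. A set $S\subseteq V$ is a $k$-club if $G[S]$ has diameter at most $k$. Throughout, $(\Omega,\mathsf P)$ is a product of finite probability spaces $\Omega_i$, $i\in V$, whose points have positive probability. The stochastic weight, or loss, $X_i$ of vertex $i$ is a function of the coordinate $\omega_i$.

Following [17, 18], the risk of a set is

$$
\mathscr R(S)=\min\Big\{\rho\Big(\sum_{i\in S}u_iX_i\Big):\ \sum_{i\in S}u_i=1,\ u\ge0\Big\},\qquad \mathscr R(\emptyset)=+\infty. \tag{1}
$$

The *risk-averse $k$-club problem* (RA-$k$) is to minimize $\mathscr R(S)$ over the $k$-clubs of $G$. Adding one constant to all losses shifts $\mathscr R$ by that constant, so all examples below can be made nonnegative.

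For $\alpha\in(0,1)$ and $1\le p<\infty$, we consider the coherent risk measures

$$
\mathrm{HMCR}_{\alpha,p}(Y)=\min_{t\in\mathbb R}\Big\{t+\frac{\|(Y-t)^+\|_p}{1-\alpha}\Big\},\qquad
\mathrm{EVaR}_\alpha(Y)=\inf_{t>0}\frac1t\ln\frac{\mathsf Ee^{tY}}{1-\alpha},
$$

and write $\mathrm{CVaR}_\alpha=\mathrm{HMCR}_{\alpha,1}$.

A *density* is a random variable $Z\ge0$ with $\mathsf EZ=1$. Its *marginals* are $Z_i=\mathsf E[Z\mid\omega_i]$, and its relative entropy is $D(Z)=\mathsf E[Z\ln Z]$. We will use the standard inequality

$$
\sum_iD(Z_i)\le D(Z). \tag{2}
$$

It holds because the difference of the two sides is the relative entropy of $Z$ with respect to the product of its marginals. We write $\mathsf E[Y;A]$ for $\mathsf E[Y\mathbf 1_A]$.

Each of the above measures has the form $\rho(Y)=\max_{Z\in\mathcal Z}\mathsf E[ZY]$ for a compact convex set of densities [1, 5, 16]. With $1/p+1/q=1$,

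$$
\mathcal Z=\Big\{Z:\|Z\|_q\le\tfrac1{1-\alpha}\Big\}\ \text{ for HMCR},\qquad
\mathcal Z=\Big\{Z:D(Z)\le\ln\tfrac1{1-\alpha}\Big\}\ \text{ for EVaR}.
$$

Given a target $r\in\mathbb R$, call $S$ *safe* if $\mathscr R(S)<r$, and *unsafe* otherwise. Supersets of safe sets are safe.

**Lemma 1** *A set $S$ is unsafe if and only if some $Z\in\mathcal Z$ satisfies $\mathsf E[Z_iX_i]\ge r$ for all $i\in S$.*

**Proof:** The empty set satisfies both conditions. For $S\neq\emptyset$, the minimax theorem applied to (1) gives $\mathscr R(S)=\max_{Z\in\mathcal Z}\min_{i\in S}\mathsf E[ZX_i]$, and $\mathsf E[ZX_i]=\mathsf E[Z_iX_i]$. $\square$

Write $w(S)=\sum_{i\in S}w_i$. For given losses and a given target, consider the least $\kappa\ge1$ for which some $w\in\mathbb R_+^V$ satisfies

$$
w(S)\ge1\ \text{ for all safe }S,\qquad w(S)\le\kappa\ \text{ for all unsafe }S. \tag{3}
$$

Apart from the convention $\kappa\ge1$, this is the critical threshold value of the family of safe sets. Let $\kappa_n(\rho)$ be its supremum over all targets and all $n$ independent, finitely supported losses. The *distortion* of $\rho$ is $\kappa(\rho)=\sup_n\kappa_n(\rho)$.

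Condition (3) has a direct meaning for the algorithm of [17]. Its bounding step tests whether the union $S$ of the partial solution and the candidate set is safe, with the incumbent value as the target. Weights satisfying (3) decide this test by a summation unless $1\le w(S)\le\kappa$. This interpretation requires a product distribution; the empirical distribution of a sampled scenario set is generally not one.

## 3 Two extreme cases

In this section, we show that EVaR has the smallest possible distortion and that CVaR has the largest.

### 3.1 Entropic value-at-risk

Let $I_i(r)$ be the minimum of $D(Z)$ over densities on $\Omega_i$ with $\mathsf E[ZX_i]\ge r$, or $+\infty$ if there are none. This is the classical rate function $\sup_{t\ge0}\{tr-\ln\mathsf Ee^{tX_i}\}$. The next statement expresses the familiar additivity of Chernoff exponents (cf. [14, 20]) in the present setting.

**Proposition 1** *For $\rho=\mathrm{EVaR}_\alpha$, a set $S$ is safe if and only if $\sum_{i\in S}I_i(r)>\ln\frac1{1-\alpha}$. In particular, $\kappa(\mathrm{EVaR}_\alpha)=1$.*

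**Proof:** Put $c=\ln\frac1{1-\alpha}$. If $S$ is unsafe, Lemma 1 and (2) give $\sum_{i\in S}I_i(r)\le c$. Conversely, if this inequality holds, the product of the minimizing densities lies in $\mathcal Z$, so $S$ is unsafe. The weights $\min\{I_i(r)/c,1\}$ satisfy (3) with $\kappa=1$. $\square$

Thus one maximum weight $k$-club problem decides whether any $k$-club beats a given EVaR target. Bisection on the target then solves RA-$k$ to any prescribed accuracy.

### 3.2 Conditional value-at-risk

For a graph $H$ on $V$, unrelated to $G$, and a nonempty $S\subseteq V$, put

$$
\operatorname{den}_H(S)=\max_{\emptyset\ne U\subseteq S}\frac{|E(H[U])|}{|U|}.
$$

**Theorem 1** *Let $\rho=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$. For every graph $H$ on $V$ and every $\varepsilon>0$, there are independent losses, with $X_i$ taking at most $\deg_H(i)+1$ values, such that*

$$
|\mathscr R(S)+\operatorname{den}_H(S)|\le\varepsilon\quad\text{for all nonempty }S\subseteq V.
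$$

*For fixed rational $\alpha$, their distributions can be computed in time polynomial in $|V|$ and the encoding length of a rational $\varepsilon$.*

**Proof:** Let the edges of $H$ be $\{a_j,b_j\}$, $j=1,\dots,m$. Choose $\zeta>0$ with $2\zeta\le\min\{\alpha,1-\alpha\}$ and $4m^2\zeta\le\varepsilon$. Put $\delta_j=\zeta^j$, so that $\sum_j\delta_j\le2\zeta$.

For each $j$, place an event $A_j^+$ in $\Omega_{a_j}$ and an event $A_j^-$ in $\Omega_{b_j}$, both of probability $\delta_j$. Events placed in the same coordinate are disjoint. Define

$$
Y_i=\sum_{j:\,a_j=i}\delta_j^{-2}\mathbf 1_{A_j^+}-\sum_{j:\,b_j=i}\delta_j^{-2}\mathbf 1_{A_j^-},\qquad X_i=(1-\alpha)Y_i-\mathsf EY_i^+.
$$

Fix $u\ge0$ with $\sum_iu_i=1$. Put $U^\pm=\sum_iu_iY_i^\pm$ and $Y=U^+-U^-$. Since $\mathsf P\{Y>0\}\le1-\alpha$ and $\mathsf P\{Y<0\}\le\alpha$, the minimum defining $\mathrm{CVaR}_\alpha(Y)$ is attained at $t=0$. Hence

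$$
\mathrm{CVaR}_\alpha\Big(\sum_iu_iX_i\Big)=\mathsf EY^+-\mathsf EU^+=-\mathsf E\min\{U^+,U^-\}. \tag{4}
$$

We compare the last expectation with $f(u)=\sum_j\min\{u_{a_j},u_{b_j}\}$.

The minimum of two nonnegative numbers is subadditive in each argument, and $\mathsf P(A_j^+\cap A_l^-)\le\delta_j\delta_l$. Therefore

$$
\mathsf E\min\{U^+,U^-\}\le\sum_{j,l}\delta_j\delta_l\min\{u_{a_j}\delta_j^{-2},u_{b_l}\delta_l^{-2}\}\le f(u)+m^2\zeta.
$$

Here each term with $j\ne l$ is at most $\min\{\delta_j,\delta_l\}/\max\{\delta_j,\delta_l\}\le\zeta$.

With probability at least $(1-4\zeta)\delta_j^2$, the events $A_j^+$ and $A_j^-$ occur and none of the other $2m-2$ events does. These outcomes are disjoint for different $j$, so

$$
\mathsf E\min\{U^+,U^-\}\ge(1-4\zeta)f(u)\ge f(u)-4m\zeta.
$$

Thus (4) is within $\varepsilon$ of $-f(u)$.

Finally, the maximum of $f$ over portfolios supported on $S$ is $\operatorname{den}_H(S)$, as observed by Charikar [4]. Indeed, with $S_t=\{i:u_i>t\}$,

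$$
f(u)=\int_0^1|E(H[S_t])|\,dt\le\operatorname{den}_H(S)\int_0^1|S_t|\,dt=\operatorname{den}_H(S),
$$

and the uniform portfolio on a densest subset gives equality. Taking $\zeta$ to be the largest admissible power of $1/2$ gives the stated running time. $\square$

**Corollary 1** *For every $\alpha\in(0,1)$ and every even $n\ge4$, we have $\kappa_n(\mathrm{CVaR}_\alpha)=n/4$. This value is attained by losses that take two values each.*

**Proof:** Apply Theorem 1 to a perfect matching, with $\varepsilon=1/8$ and $r=-1/4$. A set is then safe exactly when it contains a matched pair. Under (3), the heavier vertex of each pair weighs at least $1/2$. Choosing one such vertex per pair gives an unsafe set of weight at least $n/4$.

For the upper bound, Hof et al. [8] proved that every nonempty family of nonempty subsets of an $n$-set that is closed under supersets admits nonnegative weights under which its members weigh at least 1 and its nonmembers at most $n/4$. If no set is safe, take $w=0$. $\square$

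### 3.3 Computational complexity

The hardness result in [17] is inherited from the deterministic problem. Theorem 1 shows that CVaR is a separate source of hardness, even under independence.

**Corollary 2** *Fix $k\ge1$ and a rational $\alpha\in(0,1)$. There is a class of graphs on which the maximum weight $k$-club problem with nonnegative weights is polynomially solvable, while RA-$k$ with $\rho=\mathrm{CVaR}_\alpha$ is $\mathcal{NP}$-hard for independent losses whose marginal distributions are listed in binary.*

**Proof:** Let $H$ be a graph whose vertices are partitioned into $s\ge2$ nonempty parts. A *transversal* contains one vertex of each part. Deciding whether some transversal is a clique is $\mathcal{NP}$-complete, by the usual reduction from satisfiability [11].

We build $G$ from the partition alone, using padding of the kind common in $k$-club reductions (cf. [3]). First form a core, which contains a copy $v^*$ of each vertex $v$ of $H$.

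- If $k$ is odd, put $b=1$ and join all copies that lie in different parts.
- If $k$ is even, put $b=2$. For each pair of copies in different parts, add a vertex adjacent to both. Make all added vertices pairwise adjacent.

The core has diameter at most $b+1$. Distinct copies are at distance $b$ if their parts differ, and at distance $b+1$ otherwise. Attach to each $v^*$ a pendant path with $(k-b)/2$ edges, and call its far end the *terminal* $v$. Let $W$ be the set of nonterminals.

Terminals of the same part are at distance $k+1$, so a $k$-club contains at most one of them. Conversely, $W\cup U$ is a $k$-club for every transversal $U$ of terminals. For $k\le2$ this is immediate from the construction. For $k\ge3$ the terminals are leaves, so deleting some of them changes no other distance, and every pair other than two terminals of one part is within distance $k$.

The maximal $k$-clubs are therefore exactly the sets $W\cup U$. A maximum weight $k$-club is found by taking a heaviest terminal in each part.

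Now add $W$ to $H$ as isolated vertices, and apply Theorem 1 with $\varepsilon=1/(3s)$. The value $\operatorname{den}_H(W\cup U)$ equals $\frac{s-1}2$ if $U$ is a clique of $H$, and is at most $\frac{s-1}2-\frac1s$ otherwise. Hence some transversal is a clique if and only if some $k$-club has risk below $-\frac{s-1}2+\frac1{2s}$. $\square$

## 4 Higher moment coherent risk measures

In this section, $1<p<\infty$ and $q=p/(p-1)$. We use the notation

$$
L=q\ln\frac1{1-\alpha},\qquad B=e^L,\qquad h=\frac{L}{4(q-1)}=\frac p4\ln\frac1{1-\alpha}.
$$

The set $\mathcal Z$ then consists of the densities with $\mathsf EZ^q\le B$. Let

$$
\psi(z)=z\ln z-z+1,\qquad g(x)=x+e^{-x}-1.
$$

Both functions are convex and nonnegative, $D(Z)=\mathsf E\psi(Z)$, and $\psi(e^x)=e^xg(x)$. Moreover, $g(x)$ and $g(x)/x$ are increasing for $x>0$.

**Theorem 2** *Let $\kappa=\kappa(\mathrm{HMCR}_{\alpha,p})$, where $\alpha\in(0,1)$ and $1<p<\infty$.*

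*(i) We have $1<\kappa<\infty$. If $L>1$, then $\kappa\ge L/(1+\ln L)$.*

*(ii) Fix $\alpha_0\in(0,1)$, and put $h_0=\frac14\ln\frac1{1-\alpha_0}$ and $C_0=\max\{1,1/\psi(e^{h_0})\}$. As $L\to\infty$, uniformly over $\alpha\in[\alpha_0,1)$ and $p>1$,*

$$
\kappa\le(C_0+o(1))\frac{L}{\ln L}.
$$

Since $\psi(e)=1$, we have $C_0=1$ when $\alpha_0\ge1-e^{-4}\approx0.982$. The two bounds then match.

**Corollary 3** *Uniformly over $\alpha\ge0.99$ and $p>1$, we have $\kappa=(1+o(1))L/\ln L$ as $L\to\infty$. In particular, for fixed $p>1$ and $\alpha\to1$,*

$$
\kappa\sim\frac p{p-1}\cdot\frac{\ln\frac1{1-\alpha}}{\ln\ln\frac1{1-\alpha}}.
$$

*For any fixed $\alpha\in(0,1)$ and $p\downarrow1$, the distortion has order $1/\big((p-1)\ln\frac1{p-1}\big)$.*

We prove the lower bounds first. For the upper bounds, Lemma 1 directs us to describe the marginals of densities in $\mathcal Z$. Section 4.2 gives necessary conditions, Section 4.3 gives sufficient ones, and Section 4.4 turns them into weights.

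### 4.1 Lower bounds

The construction combines vertices that multiply the least feasible value of $\mathsf EZ^q$ with vertices that add to it. Fix a large integer $N$, and put $r=0$ and $y=(B-1)/N$. Take $N-1$ independent vertices of each of two types:

- type I has loss $-\mathbf 1_A$, where $(1-\mathsf P(A))^{1-q}=B^{1/N}$;
- type II has loss $\mathbf 1_C-\mu$, where $\mathsf P(C)=\delta$ and $\mu=\delta^{1/p}y^{1/q}$.

Here $\delta>0$ will be small. Consider a set with $a$ vertices of type I and $b$ of type II. The conditions of Lemma 1 say that $Z$ vanishes on its $a$ events of type I, and that $\mathsf E[Z;C_j]\ge\mu$ for $j=1,\dots,b$. Let $M_\delta(a,b)$ be the least value of $\mathsf EZ^q$ over such densities. The set is unsafe if and only if $M_\delta(a,b)\le B$. We claim that

$$
\lim_{\delta\downarrow0}M_\delta(a,b)=B^{a/N}(1+by). \tag{5}
$$

Let $F$ be the event that none of the $a$ type I events occurs, so that $\mathsf P(F)^{1-q}=B^{a/N}$. If $Z$ is feasible, its conditional expectation $\tilde Z$ given the type II coordinates is feasible for $(0,b)$. The conditional Hölder inequality gives $\mathsf EZ^q\ge\mathsf P(F)^{1-q}\,\mathsf E\tilde Z^q$, with equality for $Z=\tilde Z\mathbf 1_F/\mathsf P(F)$. Hence $M_\delta(a,b)=B^{a/N}M_\delta(0,b)$.

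For small $\delta$, the density $1-b\mu+(\mu/\delta)\sum_j\mathbf 1_{C_j}$ is feasible for $(0,b)$. Note that $\mu^q\delta^{1-q}=y$. The event that no $C_j$ occurs contributes $1+o(1)$ to its $q$-th moment. Each event that only $C_j$ occurs contributes $y+o(1)$, and the overlaps contribute $O(\delta)$. Thus $M_\delta(0,b)\le1+by+o(1)$.

In particular, a minimizer $Z$ has bounded $q$-norm as $\delta\downarrow0$. By Hölder's inequality,

$$
\mathsf E\Big[Z;\bigcup_jC_j\Big]=o(1),\qquad \mathsf E[Z;C_j\cap C_l]=O(\delta^{2/p})=o(\mu)\quad(j\ne l).
$$

Apply $\mathsf E[Z^q;J]\ge\mathsf E[Z;J]^q\,\mathsf P(J)^{1-q}$ to the $b+1$ disjoint events "no $C_j$ occurs" and "only $C_j$ occurs". This gives $M_\delta(0,b)\ge1+by-o(1)$ and proves (5).

Now fix $s\in(0,1)$ and put

$$
\sigma=\frac{B^{1-s}-1}{B-1},\qquad a=\lfloor sN\rfloor+1,\qquad b=\lfloor\sigma N\rfloor+1.
$$

For large $N$, both $a$ and $b$ are at most $N-1$. By (5), for small $\delta$ the $N-1$ vertices of either type form an unsafe set. Every set with $a$ vertices of type I and $b$ of type II is safe.

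Under (3), each type has total weight at most $\kappa$. Taking the $a$ lightest vertices of type I and the $b$ lightest of type II gives $1\le\kappa(a+b)/(N-1)$. Letting $N\to\infty$, we obtain

$$
\kappa\ge\Big(s+\frac{B^{1-s}-1}{B-1}\Big)^{-1}\qquad\text{for all }s\in(0,1). \tag{6}
$$

For $s=1/2$, we have $\sigma=1/(\sqrt B+1)<1/2$, so $\kappa>1$. For $L>1$ and $s=(\ln L)/L$, we have $\sigma\le1/L$, so $\kappa\ge L/(1+\ln L)$. This proves the lower bounds of Theorem 2.

For the values $p=2$ and $\alpha=0.9$ used in [17], inequality (6) with $s=1/3$ gives $\kappa>1.84$.

### 4.2 From a joint density to its marginals

Besides entropy, we use the convex functional

$$
T(Z)=\mathsf E\,(Z^q-e^{qh})^+,
$$

which registers only large values of a density. Since $\psi(z)=z\,g(\ln z)$, every density satisfies

$$
e^h\,\mathsf P\{Z>e^h\}\le\mathsf E[Z;Z>e^h]\le D(Z)/g(h). \tag{7}
$$

**Lemma 2** *If $Z$ is a density with $\mathsf EZ^q\le B$, then*

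$$
(q-1)\sum_iD(Z_i)\le L,\qquad\sum_iT(Z_i)\le KB,\qquad\text{where } K=\exp\Big(2^{p-1}e^{-h}\frac{4h}{g(h)}\Big).
$$

*If $L\ge4$ and $\alpha\ge\alpha_0$, then $K\le\exp(4h_0/g(h_0))$.*

**Proof:** Jensen's inequality under the measure with density $Z$ gives $(q-1)D(Z)\le\ln\mathsf EZ^q\le L$. The first claim follows from (2). Equivalently, $\sum_iD(Z_i)\le4h$.

Let $A_i=\{Z_i>e^h\}$, $W_i=Z_i^{q-1}\mathbf 1_{A_i}$ and $N_i=\sum_{j\ne i}\mathbf 1_{A_j}$. Put

$$
\tau=\sum_i\mathsf E[Z_i^q;A_i]=\sum_i\mathsf EW_i^p,\qquad \nu=\sum_i\mathsf P(A_i).
$$

By (7), $\nu\le4he^{-h}/g(h)$. Hölder's inequality for finite sums gives

$$
\Big(\sum_iW_i\Big)^p\le\sum_i(1+N_i)^{p-1}W_i^p\le\sum_i2^{(p-1)N_i}W_i^p.
$$

The variables $N_i$ and $W_i$ are independent, and

$$
\mathsf E\,2^{(p-1)N_i}\le\exp\big((2^{p-1}-1)\nu\big)\le\exp\big((p-1)2^{p-1}\nu\big)\le K^{p-1}.
$$

Consequently,

$$
\tau=\mathsf E\Big[Z\sum_iW_i\Big]\le\|Z\|_q\Big\|\sum_iW_i\Big\|_p\le(BK)^{1/q}\tau^{1/p}.
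$$

Thus $\sum_iT(Z_i)\le\tau\le KB$.

If $L\ge4$, then $h=(p-1)L/4\ge p-1$, so $2^{p-1}e^{-h}\le1$. If also $\alpha\ge\alpha_0$, then $h\ge h_0$ and $h/g(h)\le h_0/g(h_0)$. $\square$

### 4.3 From marginals to a joint density

The product of prescribed marginals multiplies their $q$-th moments, which is too costly for Theorem 2(ii). We construct a better joint density, first for bounded marginals. The proof combines a separation argument in the manner of Strassen [19] with a stopping argument in the manner of Hoffmann-Jørgensen [9].

**Lemma 3** *Let $t>0$ and $0\le\varepsilon<1/3$. Let $Z_i\le e^t$ be densities on $\Omega_i$, $i=1,\dots,n$, with $\sum_iD(Z_i)\le\varepsilon g(t)$. Then some density with these marginals is bounded by $e^{3t}/(1-3\varepsilon)$ and vanishes wherever $\prod_iZ_i$ does.*

**Proof:** The marginal tuples of densities with the stated bound and support form a compact convex set. By separation, it suffices to show that for arbitrary functions $Y_i$ of $\omega_i$, one such density $Z$ satisfies

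$$
\mathsf E\Big[Z\sum_iY_i\Big]\ge\sum_i\mathsf E[Z_iY_i].
$$

Let $\mathsf Q$ be the product measure with density $\prod_iZ_i$. After subtracting constants, assume $\mathsf E_{\mathsf Q}Y_i=0$. Put $Y=\sum_iY_i$ and $a=\mathsf E_{\mathsf Q}Y^+=\mathsf E_{\mathsf Q}Y^-$. On the support of $\mathsf Q$, put $\ell_i=\ln Z_i$. Subscripts such as $\le j$ and $>j$ denote partial sums.

For every index set $I$,

$$
\mathsf E_{\mathsf Q}\,g\Big(\sum_{i\in I}\ell_i\Big)=\sum_{i\in I}D(Z_i)+\prod_{i\in I}\mathsf P\{Z_i>0\}-1\le\varepsilon g(t).
$$

Markov's inequality gives $\mathsf Q\{\ell_{>j}>t\}\le\varepsilon$ for all $j$.

Under $\mathsf Q$, the $\ell_i$ are independent with nonnegative means. Since $x\mapsto g(x^+)$ is convex and nondecreasing, $g((\ell_{\le j})^+)$ is a submartingale. Let $\tau$ be the first $j$ with $\ell_{\le j}>t$, or $\infty$ if there is none. Doob's inequality and $g(x^+)\le g(x)$ give $\mathsf Q\{\tau<\infty\}\le\varepsilon$.

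Consider the event $J=\{\ell_{\le n}>3t\}$. On $J$ we have $\tau<\infty$ and $\ell_{\le\tau}\le2t$, and therefore $\ell_{>\tau}>t$. Using $Y^+\le(Y_{\le j})^++(Y_{>j})^+$ and independence, we get

$$
\mathsf E_{\mathsf Q}[Y^+;J]\le\varepsilon\sum_j\mathsf E_{\mathsf Q}\big[(Y_{\le j})^+;\tau=j\big]+\sum_j\mathsf Q\{\tau=j\}\,\mathsf E_{\mathsf Q}(Y_{>j})^+\le2\varepsilon a.
$$

The last step uses two consequences of the conditional Jensen inequality: $\mathsf E_{\mathsf Q}[(Y_{\le j})^+;\tau=j]\le\mathsf E_{\mathsf Q}[Y^+;\tau=j]$ and $\mathsf E_{\mathsf Q}(Y_{>j})^+\le a$.

Now let $f=\mathbf 1_{J^c}\,(1-2\varepsilon\mathbf 1_{\{Y<0\}})$. Then

$$
\mathsf E_{\mathsf Q}[fY]\ge(1-2\varepsilon)a-(1-2\varepsilon)a=0,\qquad
\mathsf E_{\mathsf Q}f\ge(1-\varepsilon)(1-2\varepsilon)\ge1-3\varepsilon.
$$

The density $Z=f\prod_iZ_i/\mathsf E_{\mathsf Q}f$ has the required bound and support, and $\mathsf E[ZY]\ge0$. $\square$

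For general marginals, we arrange that at most one coordinate takes a large value at a time. When one does, the other coordinates follow flattened versions of their marginals.

**Lemma 4** *Fix $\alpha_0\in(0,1)$ and $\eta\in(0,1/4]$, and put*

$$
\gamma=\max\{1+\eta,\ 1/\psi(e^{h_0})\},\qquad\Gamma=\frac\gamma{1-2\eta}.
$$

*There is $\varepsilon_0>0$, depending only on $\alpha_0$ and $\eta$, with the following property for all $\alpha\ge\alpha_0$ and $p>1$. If $Z_i$ are densities on $\Omega_i$ and $d=\sum_iD(Z_i)\le\varepsilon_0h$, then some density $Z$ with these marginals satisfies*

$$
\mathsf EZ^q\le e^{\Gamma(q-1)d}\Big(\sum_iT(Z_i)+B^{1/4}\Big)+B^{7/8}. \tag{8}
$$

**Proof:** Let $A_i=\{Z_i>e^h\}$, $\mu_i=\mathsf E[Z_i;A_i]$ and $\mu=\sum_i\mu_i$. By (7),

$$
\mu\le d/g(h)\le\varepsilon_0h_0/g(h_0). \tag{9}
$$

We take $\varepsilon_0$ small enough that $\mu\le\eta$.

*Step 1: flattened marginals.* Put $F_i=\mathbf 1_{A_i^c}\min\{Z_i/\eta,\,c_i\}$, with the constant $c_i$ chosen so that $\mathsf EF_i=1$. Such a constant exists by continuity, because $(1-\mu_i)/\eta>1$. Necessarily $c_i\ge1$.

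Let $M_i=A_i^c\cap\{Z_i\ge\eta c_i\}$. We claim that, pointwise,

$$
\gamma\psi(Z_i)+F_i-1\ge Z_i\mathbf 1_{M_i}\ln c_i. \tag{10}
$$

- On $M_i$, this follows from $\psi(z)+c-1-z\ln c=c\,\psi(z/c)\ge0$.
- On $A_i$, it follows from $\gamma\psi(Z_i)\ge\gamma\psi(e^{h_0})\ge1$.
- Elsewhere, $F_i=Z_i/\eta$. Put $s=1/(\eta(1+\eta))$, so that $e^s\ge es\ge1+1/\eta$. Since $\min_{z\ge0}\{\psi(z)+sz\}=1-e^{-s}$, we get $(1+\eta)\psi(z)+z/\eta\ge(1+\eta)(1-e^{-s})\ge1$.

The mass of $Z_i$ on $A_i$ is at most $\eta$. So is its mass outside $A_i\cup M_i$, where $Z_i=\eta F_i$. Taking expectations in (10) therefore gives $\gamma D(Z_i)\ge(1-2\eta)\ln c_i$. As $F_i\le c_i$,

$$
D(F_i)\le\ln c_i\le\Gamma D(Z_i),\qquad\mathsf EF_i^q\le c_i^{q-1}\le e^{\Gamma(q-1)D(Z_i)}. \tag{11}
$$

*Step 2: residual marginals.* Define

$$
Z_i'=\frac{Z_i\mathbf 1_{A_i^c}-(\mu-\mu_i)F_i}{1-\mu}.
$$

This function has mean 1 and is nonnegative, because $\mu\le\eta$. It vanishes on $A_i$ and is at most $e^h/(1-\mu)$. Moreover,

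$$
(1-\mu)(Z_i'-1)=(Z_i-1)\mathbf 1_{A_i^c}-\mathbf 1_{A_i}-(\mu-\mu_i)(F_i-1)+\mu_i,
$$

so $|Z_i'-1|\le8\max\{|Z_i-1|,\,|F_i-1|,\,\mathbf 1_{A_i},\,\mu_i\}$.

Let $\Psi(x)=|x|\ln(1+|x|)$. Then $\Psi(8x)\le64\Psi(x)$, and

$$
\tfrac12\Psi(z-1)\le\psi(z)\le2\Psi(z-1)\qquad(z\ge0).
$$

For $z\ge1$, the latter follows from $\psi(z)=\int_1^z\ln x\,dx$ and concavity of the logarithm. For $z\le1$, both $\psi(z)$ and $\Psi(z-1)$ lie between $(z-1)^2/2$ and $(z-1)^2$.

Since $\mathsf P(A_i)\le\mu_i$, we conclude that $D(Z_i')\le256\,(D(Z_i)+D(F_i)+\mu_i)$. By (9) and (11),

$$
\varepsilon:=\frac1{g(h)}\sum_iD(Z_i')\le256\Big(1+\Gamma+\frac1{g(h_0)}\Big)\frac{h_0}{g(h_0)}\,\varepsilon_0.
$$

Decrease $\varepsilon_0$, in a way that depends only on $\alpha_0$ and $\eta$, so that $\varepsilon<1/3$ and $(1-\mu)^{-3}(1-3\varepsilon)^{-1}\le e^{h_0/2}$. Apply Lemma 3 with $t=h-\ln(1-\mu)\ge h$. It yields a density $Z'\le e^{7h/2}$ that has marginals $Z_i'$ and vanishes on every $A_i$.

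*Step 3: the joint density.* Set

$$
Z=\sum_iZ_i\mathbf 1_{A_i}\prod_{j\ne i}F_j+(1-\mu)Z'.
$$

Its $i$-th marginal is $Z_i\mathbf 1_{A_i}+(\mu-\mu_i)F_i+(1-\mu)Z_i'=Z_i$. The summands have disjoint supports, because $F_j$ and $Z'$ vanish on $A_j$. By (11),

$$
\mathsf EZ^q\le e^{\Gamma(q-1)d}\sum_i\mathsf E[Z_i^q;A_i]+e^{7(q-1)h/2}.
$$

Finally, $\mathsf E[Z_i^q;A_i]=T(Z_i)+e^{qh}\mathsf P(A_i)\le T(Z_i)+e^{(q-1)h}\mu_i$, and $e^{(q-1)h}=B^{1/4}$. This gives (8). $\square$

### 4.4 The deterministic weights

**Proof of the upper bounds in Theorem 2:** For a parameter $\theta>0$, define

$$
w_i=\min\big\{(q-1)D(Z)+\theta T(Z):\ Z\text{ a density on }\Omega_i,\ \mathsf E[ZX_i]\ge r\big\}, \tag{12}
$$

with $w_i=+\infty$ if there is no such density. Each weight is the value of a convex program involving only its own vertex. By Lemmas 1 and 2,

$$
w(S)\le L+\theta KB\quad\text{for every unsafe }S. \tag{13}
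$$

Suppose that $\lambda>0$ is such that every set with $w(S)\le\lambda$ is unsafe. Then the weights $\min\{w_i/\lambda,1\}$ and (13) show that

$$
\kappa\le\max\{1,(L+\theta KB)/\lambda\}. \tag{14}
$$

We find such a $\lambda$ in each case. Below, $Z_i$ denotes a minimizer in (12).

*Finiteness.* Take $\theta=1$. There is a constant $c=c(\alpha,p)$ with

$$
z^q-1-q(z-1)\le c\big[(q-1)\psi(z)+(z^q-e^{qh})^+\big]\qquad(z\ge0).
$$

Indeed, the ratio of the left side to the bracket is continuous away from $z=1$ and has finite limits at $1$ and at infinity. Hence $\mathsf EZ_i^q\le1+cw_i$.

If $w(S)\le L/c$, then $\prod_{i\in S}Z_i$ has $q$-th moment at most $e^{cw(S)}\le B$, so $S$ is unsafe by Lemma 1. Inequality (14) with $\lambda=L/c$ gives $\kappa<\infty$, which completes part (i).

*Asymptotics.* Fix $\eta\in(0,1/4]$, and let $\Gamma$ and $\varepsilon_0$ be as in Lemma 4. For $L\ge4$, take

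$$
\theta=\frac{L}{B\ln L},\qquad\lambda=\frac{(1-\eta)\ln L}{\Gamma}.
$$

Suppose that $w(S)\le\lambda$. Then

$$
d=\sum_{i\in S}D(Z_i)\le\frac\lambda{q-1}=\frac{4\lambda}Lh,\qquad\sum_{i\in S}T(Z_i)\le\frac\lambda\theta\le\frac{B\ln^2L}L.
$$

For large $L$ we have $4\lambda/L\le\varepsilon_0$. Lemma 4 then provides a density $Z$ with marginals $Z_i$, $i\in S$, such that

$$
\frac{\mathsf EZ^q}B\le L^{-\eta}\ln^2L+Le^{-3L/4}+e^{-L/8}.
$$

The right side is below 1 for large $L$, so $S$ is unsafe by Lemma 1. Both conditions on the size of $L$ depend only on $\alpha_0$ and $\eta$. By (14),

$$
\kappa\le\frac\Gamma{1-\eta}\Big(1+\frac K{\ln L}\Big)\frac L{\ln L}.
$$

By Lemma 2, $K$ is bounded in terms of $\alpha_0$ alone. Since $\Gamma/(1-\eta)\to C_0$ as $\eta\downarrow0$, part (ii) follows. $\square$

## 5 Conclusions

For independent, finitely supported vertex weights, the distance between risk-averse cluster selection and maximum weight selection depends sharply on the risk measure. Under EVaR, the two coincide at every fixed target. Under CVaR, the safe sets can be as far from a weighted family as any monotone family, and RA-$k$ is $\mathcal{NP}$-hard on graphs where the deterministic problem is trivial. Under HMCR measures of order $p>1$, the weights (12) describe the safe sets up to a factor that does not grow with the graph. For $\alpha\ge0.99$, this factor is asymptotically $L/\ln L$ as $L\to\infty$, and no choice of weights improves the leading constant in the worst case.

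Three matters are left open. For fixed $\alpha<1-e^{-4}$ and $p\downarrow1$, we have determined the order of the distortion but not its leading constant. Bounded distortion is not an approximation guarantee for the risk itself, and we do not know whether Corollary 2 extends to $p>1$. Finally, we have not characterized all coherent risk measures of distortion 1.

## References

[1] A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 155(3):1105–1123, 2012.

[2] P. Artzner, F. Delbaen, J.-M. Eber, and D. Heath. Coherent measures of risk. *Mathematical Finance*, 9(3):203–228, 1999.

[3] B. Balasundaram, S. Butenko, and S. Trukhanov. Novel approaches for analyzing biological networks. *Journal of Combinatorial Optimization*, 10(1):23–39, 2005.

[4] M. Charikar. Greedy approximation algorithms for finding dense components in a graph. In *APPROX 2000*, volume 1913 of *Lecture Notes in Computer Science*, pages 84–95. Springer, 2000.

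[5] D. Dentcheva, S. Penev, and A. Ruszczyński. Kusuoka representation of higher order dual risk measures. *Annals of Operations Research*, 181:325–335, 2010.

[6] J. Freixas and S. Kurz. On $\alpha$-roughly weighted games. *International Journal of Game Theory*, 43(3):659–692, 2014.

[7] T. Gvozdeva, L. A. Hemaspaandra, and A. Slinko. Three hierarchies of simple games parameterized by "resource" parameters. *International Journal of Game Theory*, 42(1):1–17, 2013.

[8] F. Hof, W. Kern, S. Kurz, K. Pashkovich, and D. Paulusma. Simple games versus weighted voting games: Bounding the critical threshold value. arXiv:1810.08841, 2018.

[9] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 52:159–186, 1974.

[10] W. B. Johnson, G. Schechtman, and J. Zinn. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Annals of Probability*, 13(1):234–253, 1985.

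[11] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[12] P. A. Krokhmal. Higher moment coherent risk measures. *Quantitative Finance*, 7:373–387, 2007.

[13] R. Latała. Estimation of moments of sums of independent real random variables. *Annals of Probability*, 25(3):1502–1513, 1997.

[14] A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 17(4):969–996, 2006.

[15] E. Nikolova. Approximation algorithms for reliable stochastic combinatorial optimization. In *APPROX 2010*, volume 6302 of *Lecture Notes in Computer Science*, pages 338–351. Springer, 2010.

[16] A. Pichler and R. Schlotter. Entropy based risk measures. arXiv:1801.07220, 2018.

[17] M. Rysz, F. Mahdavi Pajouh, P. Krokhmal, and E. L. Pasiliao. Identifying risk-averse low-diameter clusters in graphs with stochastic vertex weights. *Annals of Operations Research*, 262(1):89–108, 2018.

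[18] M. Rysz, M. Mirghorbani, P. Krokhmal, and E. Pasiliao. On risk-averse maximum weighted subgraph problems. *Journal of Combinatorial Optimization*, 28(1):167–185, 2014.

[19] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2):423–439, 1965.

[20] M. Stutzer. A portfolio performance index. *Financial Analysts Journal*, 56(3):52–61, 2000.
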